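\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\liftK}{\mathcal{K}^{\textup{lift}}}
\newcommand{\Pl}{P^{\textup{lift}}}
\newcommand{\Ql}{Q^{\textup{lift}}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\home}[1]{#1^{\textup{home}}}
\newcommand{\free}[1]{#1^{\textup{free}}}

\begin{document}

\title{Minimum Cuts Determine the Optimal Lifted Kemeny Constant up to a Constant Factor}
\author{Claude}
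\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine, up to an absolute constant factor, the smallest lifted Kemeny constant among all liftings of a finite irreducible Markov Chain (MC) with unit travel times. John, D\'iaz-Garc\'ia, Marden, and Bullo bounded this optimum from below by half the inverse conductance and from above by the Kemeny constant of the MC. Both bounds can be off by a polynomial factor. From the cuts of the ergodic flow we derive a lower bound on the mean capture time of each node, valid for any number of virtual states. For an MC with $n$ nodes and $m$ edges we then construct one lifting, with at most $2mn$ virtual states per node, that comes within a constant factor of all these bounds at once. The factor is at most $47$ when the given MC is reversible. For non-reversible MCs the proof uses a recent rounding lemma of Zhao and Xiao. As consequences, we express the order of the optimum through pairwise minimum cuts and show that lifting improves the Kemeny constant at most quadratically.
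\end{abstract}

\section{Introduction}
In this paper we ask how much a stochastic patroller can gain from memory. A standard patrol strategy is a Markov Chain (MC) $P$ on the nodes of a graph. It is scored by its Kemeny constant $\K(P)$, the mean time needed to reach a randomly placed intruder~\cite{Patel}. A \emph{lifting} of $P$ replaces each node by several virtual states and keeps the long-run frequency of every edge~\cite{CLP}. John, D\'iaz-Garc\'ia, Marden, and Bullo~\cite{JDMB} proposed liftings as patrol strategies and introduced the corresponding score, the lifted Kemeny constant $\liftK$. Their main theorem states that
\begin{equation}\label{eq:old}
    \frac{1}{2\Phi(P)} \le \inf_{\Pl\in\Ll(P,V)} \liftK(\Pl) \le \K(P),
\end{equation}
where $\Phi$ is the conductance and $\Ll(P,V)$ is the set of irreducible liftings for a given assignment $V$ of virtual states to nodes.

The upper bound in~\eqref{eq:old} does not promise any gain. The lower bound sees a single bottleneck, and so it can suggest a gain that no lifting delivers. We replace the two sides by one quantity, which is a lower bound for every $V$ and is attained up to a constant factor once $V$ has polynomially many virtual states per node.

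\subsection{Running Example: Corridor Environment}
We borrow the running example of~\cite{JDMB}, the simple random walk on a path with $n$ nodes. One of its liftings is the \emph{sweep}, which walks deterministically from one end of the corridor to the other and back. For $n=4$, Eq.~\eqref{eq:old} places the optimum between $3/4$ and $25/6$, while the sweep achieves $47/18$. This leaves open whether more memory could do better. Our lower bound $\Cc(P)$ equals the value of the sweep for every $n$, so it cannot. Table~\ref{tab:corridor} collects these values. All columns other than $\Cc(P)$ are from~\cite{JDMB}.

\begin{table}[ht]
\centering
\caption{Bounds for the Corridor Environment}
\label{tab:corridor}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $[2\Phi(P)]^{-1}$ & $\Cc(P)$ & $\liftK$ of the sweep & $\K(P)$ \\
\hline
$n=4$ & $\frac34$ & $\frac{47}{18}$ & $\frac{47}{18}$ & $\frac{25}{6}$ \\
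\hline
$n\ge2$ & $\frac{(n-1)^2-(n\bmod 2)}{4(n-1)}$ & $\frac{4n^2-5n+3}{6(n-1)}$ & $\frac{4n^2-5n+3}{6(n-1)}$ & $\frac{2n^2-4n+9}{6}$ \\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The closest work is~\cite{JDMB}. Its lower bound rests on the fact that the probability of staying inside a fixed set of nodes decays at most linearly in time. We start from the same estimate, but choose the set separately for each target and each time. Most of our effort goes into showing that the resulting bound can be matched. For non-lifted MCs the bound $\K(P)\ge(n+1)/2$ is classical~\cite{Hunter}, and the optimality of Hamiltonian cycles among more general processes is studied in~\cite{BorkarMiclo}. Reference~\cite{RMK} computes Kemeny times of particular liftings of the path. Finite-memory patrollers whose edge frequencies are not prescribed are considered in~\cite{Klaska}.

Lifting has mainly been studied as a way to accelerate mixing~\cite{DHN,CLP,JSS,AST}. Chen, Lov\'asz, and Pak~\cite{CLP} build fast-mixing liftings by giving the paths of a multicommodity flow their own virtual states. Jung, Shah, and Shin~\cite{JSS} route such paths through a hub, under a relaxed notion of lifting. We use both ideas. Fast mixing is a different goal from ours, however. The best mixing time is within a logarithmic factor of $1/\Phi$~\cite{CLP}, whereas the best lifted Kemeny constant can be of order $1/\Phi$ or of order $n/\Phi$.

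Our construction also draws on combinatorial optimization. It uses the lexicographically optimal flows of Megiddo~\cite{Megiddo} and Fujishige~\cite{Fujishige}, together with a packing of closed walks through a root. For reversible MCs the packing comes from the arborescence theorem of Bang-Jensen, Frank, and Jackson~\cite{BFJ}, which Post and Swamy~\cite{PS} applied to minimum latency routing. For non-reversible MCs we deduce it from a lemma in the recent preprint of Zhao and Xiao~\cite{ZX} on directed orienteering. Both results are stated in Appendix~\ref{app:packing}. Only our upper bounds on the optimum for non-reversible MCs depend on~\cite{ZX}.

\subsection{Contributions}
We work with finite irreducible MCs and unit travel times, which is the setting of Eq.~\eqref{eq:old}. For every $V$ we strengthen the lower bound in~\eqref{eq:old} and refine it to a bound for each target node. When $V$ has at least $2mn$ virtual states per node, where $m$ is the number of edges, we construct a single lifting that matches all the node-wise bounds up to an absolute constant. This lifting is therefore near-optimal for every distribution of the intruder's location, and its size bound does not depend on the transition probabilities. We deduce a formula for the order of the optimum in terms of pairwise minimum cuts. Finally, we show that the gain from lifting is at most a factor $4n$ and at most quadratic, and the corridor attains both orders.

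\section{Lifted Markov Chains}
Let $P$ be an irreducible MC on the nodes $\Ss=\{1,\dots,n\}$, $n\ge2$, with stationary distribution $\pi$ and ergodic flow $Q_{ij}=\pi_iP_{ij}$. Periodic MCs are allowed, and $P$ is \emph{reversible} if $Q$ is symmetric. An \emph{edge} is an ordered pair $(i,j)$ with $i\ne j$ and $Q_{ij}>0$. The number of edges is $m\ge n$.

A partition $V$ divides a finite set of virtual states into nonempty sets $S_1,\dots,S_n$, and we say that the states in $S_j$ lie \emph{over} node $j$. An irreducible MC $\Pl$ on the virtual states belongs to $\Ll(P,V)$ if its ergodic flow $\Ql$ satisfies
\begin{equation}\label{eq:lift}
    \sum_{x\in S_i}\sum_{x'\in S_j}\Ql(x,x')=Q_{ij},\qquad i,j\in\Ss.
\end{equation}
A lifting is not required to be reversible, even if $P$ is.

\subsection{Metrics for Lifted Markov Chains}
Let $(X_k)_{k\ge0}$ be a stationary trajectory of $\Pl$ and let $T_j=\min\{k\ge1\mid X_k\in S_j\}$. The \emph{mean capture time} of node $j$ and the \emph{lifted Kemeny constant} of~\cite{JDMB} are
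\[
    H_j(\Pl)=\E[T_j],\qquad \liftK(\Pl)=\sum_{j}\pi_jH_j(\Pl).
\]
Taking $\Pl=P$ gives $\K(P)$. We write $\K^\star(P)$ for the infimum of $\liftK$ over all partitions and all liftings. Since $X_1$ is also stationary,
\begin{equation}\label{eq:shift}
    H_j(\Pl)=1+\E\bigl[\min\{k\ge0\mid X_k\in S_j\}\bigr].
\end{equation}

\subsection{Cuts of the Ergodic Flow}
For $A\subseteq\Ss$ let $q(A)=\sum_{i\in A}\sum_{j\notin A}Q_{ij}$. The row and column sums of $Q$ agree, so $q(A)=q(A^c)$. Irreducibility gives $q(A)>0$ for $\emptyset\ne A\ne\Ss$. The conductance and the minimum cut between nodes $i\ne j$ are
\[
    \Phi(P)=\min_{\emptyset\ne A\ne\Ss}\frac{q(A)}{\pi(A)\pi(A^c)},\qquad
    \lambda_{ij}=\lambda_{ji}=\min_{A:\ i\in A,\ j\notin A}q(A).
\]
We define the \emph{cut profile} of node $j$ as
\[
    g_j(t)=\max_{A\subseteq\Ss\setminus\{j\}}\bigl[\pi(A)-t\,q(A)\bigr],\qquad t\ge0.
\]
The empty set is allowed. Hence $g_j$ is nonincreasing, takes values in $[0,1]$, and vanishes for large $t$. It can be computed by parametric maximum flow~\cite{GGT}. The \emph{cut time} of node $j$ and the \emph{cut constant} of $P$ are
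\begin{equation}\label{eq:cutconst}
    h_j=1+\sum_{t=0}^\infty g_j(t),\qquad \Cc(P)=\sum_j\pi_jh_j.
\end{equation}

In the proofs it is convenient to use the area $\eta_j=\int_0^\infty g_j(t)\,dt$. Monotonicity of $g_j$ gives
\begin{equation}\label{eq:h_eta}
    1+\eta_j\le h_j\le2+\eta_j.
\end{equation}
Integrating the positive part of the line belonging to one set gives
\begin{equation}\label{eq:triangle}
    \eta_j\ge\frac{\pi(A)^2}{2q(A)},\qquad \emptyset\ne A\subseteq\Ss\setminus\{j\}.
\end{equation}
Applying~\eqref{eq:triangle} to the two sides $A,A^c$ of a minimum cut between $i$ and $j$, we obtain
\begin{equation}\label{eq:pair}
    \eta_i+\eta_j\ge\frac{\pi(A)^2+\pi(A^c)^2}{2\lambda_{ij}}\ge\frac1{4\lambda_{ij}}.
\end{equation}

\section{Quantifying the Optimal Lifting}

\subsection{Main Results}
The following theorem says that, up to a constant factor, cuts are the only obstacle faced by a patroller with enough memory.

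\begin{theorem}[Optimal Lifting Bounds]\label{thm:main}
There is an absolute constant $\gamma$ such that the following holds for every irreducible MC $P$ with $n\ge2$ nodes and $m$ edges.
\begin{enumerate}[(i)]
    \item For every partition $V$, every $\Pl\in\Ll(P,V)$ satisfies $H_j(\Pl)\ge h_j$ for all $j\in\Ss$.
    \item If $V$ has at least $2mn$ virtual states over each node, then some $\Pl\in\Ll(P,V)$ satisfies $H_j(\Pl)\le\gamma h_j$ for all $j\in\Ss$ simultaneously.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:main}
    \max\left\{1+\frac1{2\Phi(P)},\ \frac{n+1}2\right\}\le\Cc(P)\le\inf_{\Pl\in\Ll(P,V)}\liftK(\Pl)\le\gamma\,\Cc(P),
\end{equation}
where only the last inequality needs the assumption on $V$ in (ii). If $P$ is reversible, then $\gamma$ can be replaced by $47$.
\end{theorem}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Some assumption on $V$ is necessary in (ii): with one state per node the only lifting is $P$ itself, and $\K(P)/\Cc(P)$ is unbounded in Table~\ref{tab:corridor}. The next two corollaries are proved in Section~\ref{sec:compare}.

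\begin{corollary}[Pairwise Cut Formula]\label{cor:pair}
For an irreducible MC $P$ with $n\ge2$ nodes, let $\Rr(P)=\sum_{i\ne j}\pi_i\pi_j/\lambda_{ij}$, where the sum is over ordered pairs. Then
\[
    \frac18\,\Rr(P)\le\K^\star(P)\le\frac{5\gamma}2\,\Rr(P)\le\frac{5\gamma(n-1)}{\Phi(P)}.
\]
\end{corollary}

For a reversible MC, the commute time identity~\cite{LP} shows that $\K(P)-1$ is half the $\pi$-average of the pairwise effective resistances in the network $Q$. Thus, up to constants, optimal lifting replaces effective conductances by minimum cuts.

\begin{corollary}[Largest Improvement from Lifting]\label{cor:speedup}
Every lifting $\Pl$ of an irreducible MC $P$ with $n\ge2$ nodes satisfies
\[
    \liftK(\Pl)\ge\max\left\{\frac{\K(P)}{4n},\ \sqrt{\frac{\K(P)}8}\right\}.
\]
\end{corollary}

\subsection{Corridor Environment: Optimality of the Sweep}
In the corridor every edge carries flow $1/N$, where $N=2(n-1)$. Fix a node $j$ and put $a=2(j-1)$ and $b=2(n-j)$, so that $a+b=N$. The nodes to the left of $j$, if there are any, have mass $(a-1)/N$ and cut $1/N$. The same holds on the right with $b$. Letting $A$ consist of either side, both, or neither gives
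\[
    g_j(t)\ge\frac{(a-1-t)_++(b-1-t)_+}{N},\qquad\text{hence}\qquad h_j\ge\frac{a(a+1)+b(b+1)}{2N}.
\]
The visits of the sweep to $j$ divide its period $N$ into gaps of lengths $a$ and $b$, so its mean capture time equals the last expression. By Theorem~\ref{thm:main}(i), equality holds and the sweep is optimal for every node among all liftings. Averaging over $\pi$ gives the value of $\Cc(P)$ in Table~\ref{tab:corridor}. The table also shows that both bounds in Corollary~\ref{cor:speedup} have the right order.

\subsection{Upper Bound in Theorem~\ref{thm:main}}\label{sec:upper}
Our patroller makes independent trips from a root $r$. To capture quickly at $j$, it must finish its current trip soon, and a large enough share of its trips must visit $j$. We use one lemma for each requirement. Write $M=\Ss\setminus\{r\}$. The first lemma is proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
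For every root $r$ there are numbers $f_v>0$, $v\in M$, and a matrix $F$ with $0\le F\le Q$, acyclic support, and zero $r$-th row, such that
\begin{equation}\label{eq:flow}
    \sum_iF_{vi}-\sum_iF_{iv}=f_v\quad(v\in M),\qquad D:=\sum_{v\in M}\frac{\pi_v^2}{f_v}=2\eta_r.
\end{equation}
Let $d(v)$ be the mean time to reach $r$ from $v$ for the walk whose transition probabilities are the normalized rows of $F$. Then $\sum_{v\in M}\pi_vd(v)\le2D$.
\end{lemma}

An \emph{excursion} is a walk along edges that starts and ends at $r$ and has all its other nodes in $M$. It has at least two steps. A \emph{packing} is a finite family of excursions $W_a$ with weights $w_a>0$ whose \emph{load}
\[
    L_{ij}=\sum_aw_a\cdot(\text{number of steps of $W_a$ from $i$ to $j$})
\]
satisfies $L\le Q$. The \emph{coverage} $y_j$ of a node $j\in M$ is the total weight of the excursions that visit $j$. Each excursion counts once, however often it passes through $j$. The second lemma is proved in Appendix~\ref{app:packing}.

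\begin{lemma}\label{lem:packing}
There is an absolute constant $\alpha$ such that, for every irreducible $P$ and every root $r$, some packing has $y_j\ge\lambda_{rj}/\alpha$ for all $j\in M$. It consists of at most $m+n-1$ excursions, each of which visits any node of $M$ at most $n$ times. If $P$ is reversible, then $\alpha$ can be replaced by $2$.
\end{lemma}

Running these excursions is not enough. They may be long, and the flow $Q-L$ must be traversed as well. We therefore let the patroller interrupt whatever it is doing at node $v$, with probability at least $f_v/(2\pi_v)$, and return to the root along $F$. Other trips take up the interrupted excursions at the same rate, so no coverage is lost.

\begin{proof}[Proof of Upper Bound in Theorem~\ref{thm:main}]
Choose a root $r$ that minimizes $\eta_r$. By~\eqref{eq:pair},
\begin{equation}\label{eq:root}
    \eta_r\le\eta_j\qquad\text{and}\qquad 1/\lambda_{rj}\le8\eta_j,\qquad j\in M.
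\end{equation}
Take $f,F,D,d$ from Lemma~\ref{lem:flow}. Take the packing from Lemma~\ref{lem:packing}, and write $W_a=(v_{a,0},\dots,v_{a,\ell_a})$. The remaining flow
\[
    Z=Q-\tfrac12F-\tfrac12L
\]
is nonnegative.

\emph{Step 1: virtual states.} There is one state $o$ over $r$. Over each $v\in M$ there are a \emph{homing} state $\home{v}$, a \emph{free} state $\free{v}$, and a \emph{tour} state $(a,k)$ for each pair with $v_{a,k}=v$. The symbols $\home{r}$, $\free{r}$, $(a,0)$, and $(a,\ell_a)$ all denote $o$. Define a flow $G$ on the virtual states as the sum of the following contributions, for $i,j\in\Ss$ and $0\le k<\ell_a$:
\[
    \tfrac12F_{ij}\ \text{ on }\ \home{i}\to\home{j},\qquad
    Z_{ij}\ \text{ on }\ \free{i}\to\free{j},\qquad
    \tfrac12w_a\ \text{ on }\ (a,k)\to(a,k+1).
\]
By the choice of $Z$, the flow $G$ satisfies~\eqref{eq:lift} in place of $\Ql$. Let $\mu(x)$ and $\nu(x)$ be its inflow and outflow at $x$. Each of them sums to $\pi_v$ over the states above a node $v$, and they agree at $o$ and at tour states. With~\eqref{eq:flow} this gives
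\begin{equation}\label{eq:imbalance}
    \nu(\home{v})=\mu(\home{v})+\tfrac12f_v,\qquad \nu(\free{v})=\mu(\free{v})-\tfrac12f_v,\qquad v\in M.
\end{equation}

\emph{Step 2: transitions.} We correct the imbalance~\eqref{eq:imbalance} by switching between states over the same node. Call the free and tour states over nodes of $M$ \emph{active}. Let $\sigma_v$ be the total $\mu$-mass of the active states over $v$. Then $f_v/2\le\mu(\free{v})\le\sigma_v\le\pi_v$, so
\[
    \kappa_v=\frac{f_v}{2\sigma_v}\in(0,1].
\]
Define a nonnegative matrix $\Gamma$ by $\Gamma(o,o)=\pi_r$ and, for each $v\in M$,
\begin{align*}
    \Gamma(\home{v},\home{v})&=\mu(\home{v}),\\
    \Gamma(\free{v},\free{v})&=\nu(\free{v}),\\
    \Gamma(x,\home{v})&=\kappa_v\mu(x) &&\text{for active states $x$ over $v$},\\
    \Gamma(x,x)&=(1-\kappa_v)\mu(x) &&\text{for tour states $x$ over $v$},\\
    \Gamma(\free{v},x)&=\kappa_v\mu(x) &&\text{for tour states $x$ over $v$}.
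\end{align*}
All other entries are zero. The row of $\free{v}$ sums to $\nu(\free{v})+\kappa_v\sigma_v=\mu(\free{v})$. The column of $\home{v}$ sums to $\mu(\home{v})+\kappa_v\sigma_v=\nu(\home{v})$. The remaining sums are immediate, and so $\Gamma$ has row sums $\mu$ and column sums $\nu$. Set
\[
    \Ql(x,x')=\sum_{z:\ \nu(z)>0}\frac{\Gamma(x,z)\,G(z,x')}{\nu(z)}.
\]
Both the row sums and the column sums of $\Ql$ equal $\mu$. Since $\Gamma$ only joins states over the same node, $\sum_{x\in S_i}\Ql(x,x')=\sum_{z\in S_i}G(z,x')$, and~\eqref{eq:lift} follows.

Let $\Pl(x,x')=\Ql(x,x')/\mu(x)$ on the states with $\mu(x)>0$. One step from $x$ first draws a \emph{mode} $z$ with probability $\Gamma(x,z)/\mu(x)$, and then moves to $x'$ with probability $G(z,x')/\nu(z)$. From an active state over $v$, the mode is $\home{v}$ with probability $\kappa_v>0$. Once a homing mode is drawn, the patroller follows the walk of Lemma~\ref{lem:flow} until it reaches $o$. Thus every state leads to $o$. No state is transient, because $\mu$ is a positive stationary distribution. Hence $\Pl$ is an irreducible lifting of $P$.

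\emph{Step 3: time to reach the root.} Let $\tau(x)$ be the mean time to reach $o$ from $x$, with $\tau(o)=0$, and let $U=\sum_x\mu(x)\tau(x)$. Write $\E_x$ and $\Var_x$ for the mean and variance given $X_0=x$. For $x\ne o$ we have $\E_x[\tau(X_1)]=\tau(x)-1$. Stationarity then gives
\begin{equation}\label{eq:var}
\begin{aligned}
    \sum_x\mu(x)\Var_x[\tau(X_1)]&=\sum_x\mu(x)\tau(x)^2-\sum_x\mu(x)\bigl(\E_x[\tau(X_1)]\bigr)^2\\
    &\le\sum_{x\ne o}\mu(x)\bigl(2\tau(x)-1\bigr)\le2U.
\end{aligned}
\end{equation}
Homing states satisfy $\tau(\home{v})=d(v)$. If $x$ is an active state over $v$, then the conditional mean of $\tau(X_1)$ given the mode $\home{v}$ is $d(v)-1$. Restricting the variance to this event and applying Jensen's inequality yields
\begin{equation}\label{eq:jump}
    \Var_x[\tau(X_1)]\ge\kappa_v\bigl(\tau(x)-d(v)\bigr)^2.
\end{equation}
Also, $\sum_v\sigma_v/\kappa_v=2\sum_v\sigma_v^2/f_v\le2D$. By Lemma~\ref{lem:flow}, the Cauchy--Schwarz inequality, \eqref{eq:var}, and~\eqref{eq:jump},
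\begin{align*}
    U&=\sum_{v\in M}\pi_vd(v)+\sum_{v\in M}\ \sum_{x\text{ active over }v}\mu(x)\bigl(\tau(x)-d(v)\bigr)\\
    &\le2D+\Bigl(\sum_{v\in M}\frac{\sigma_v}{\kappa_v}\Bigr)^{1/2}(2U)^{1/2}\le2D+2\sqrt{DU}.
\end{align*}
Solving for $\sqrt U$ and using $D=2\eta_r$, we obtain
\begin{equation}\label{eq:U}
    U\le(1+\sqrt3)^2D\le15\eta_r.
\end{equation}

\emph{Step 4: time from the root to a target.} The visits to $o$ split a trajectory started at $o$ into independent, identically distributed trips. A trip has mean length $1/\pi_r$ and visits a state $x\ne o$ on average $\mu(x)/\pi_r$ times~\cite[Sec.~1.5]{LP}.

Fix $j\in M$. Let $B_j$ be the set of tour states $(a,k)$ such that $k$ is the first position of $j$ on $W_a$. Then $\mu(B_j)=y_j/2$. After visiting $(a,k)$, a trip can only visit homing states and states $(a,k')$ with $k'>k$ before it ends. It therefore visits $B_j$ at most once, and it does so with probability exactly $y_j/(2\pi_r)$. By Wald's identity, the mean time from $o$ to the end of the first trip that visits $B_j$ is $2/y_j$.

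Combining this with~\eqref{eq:shift}, \eqref{eq:U}, Lemma~\ref{lem:packing}, and~\eqref{eq:root} gives
\[
    H_j(\Pl)\le1+U+\frac2{y_j}\le1+15\eta_r+\frac{2\alpha}{\lambda_{rj}}\le1+(15+16\alpha)\eta_j.
\]
For the root, $H_r(\Pl)=1+U\le1+15\eta_r$. By~\eqref{eq:h_eta}, we conclude that $H_j(\Pl)\le\gamma h_j$ for all $j$, with $\gamma=15+16\alpha$. For $\alpha=2$ this is $47$.

\emph{Step 5: the partition.} Each node has at most $2+n(m+n-1)\le2mn$ virtual states, since $m\ge n\ge2$. To fit the prescribed $V$, replace each state $x$ by a suitable number $k_x\ge1$ of clones. Give flow $\Ql(x,x')/(k_xk_{x'})$ to each pair consisting of a clone of $x$ and a clone of $x'$. This preserves irreducibility and the law of the trajectory on $\Ss$, which proves (ii). Averaging over $\pi$ gives the last inequality in~\eqref{eq:main}.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:main}}\label{sec:lower}
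\begin{proof}[Proof of Lower Bound in Theorem~\ref{thm:main}]
Consider any lifting, and let $Y_k$ be the node below $X_k$. By~\eqref{eq:lift}, each pair $(Y_k,Y_{k+1})$ has law $Q$. For $A\subseteq\Ss\setminus\{j\}$ and an integer $t\ge0$, a union bound over the possible exit times gives
\[
    \Pr[T_j>t+1]\ge\Pr[Y_1,\dots,Y_{t+1}\in A]\ge\pi(A)-\sum_{k=1}^t\Pr[Y_k\in A,\ Y_{k+1}\notin A]=\pi(A)-t\,q(A).
\]
Maximizing over $A$ for each $t$ yields $H_j=1+\sum_{t\ge0}\Pr[T_j>t+1]\ge h_j$. This proves (i) and the middle inequality in~\eqref{eq:main}.

For the first inequality, let $A$ attain $\Phi(P)$. Apply~\eqref{eq:triangle} with $A$ for the nodes outside $A$, and with $A^c$ for the nodes in $A$. By~\eqref{eq:h_eta},
\[
    \Cc(P)\ge1+\frac{\pi(A^c)\pi(A)^2+\pi(A)\pi(A^c)^2}{2q(A)}=1+\frac1{2\Phi(P)}.
\]
Next, the set $\Ss\setminus\{j\}$ has cut at most $\pi_j$, so $g_j(t)\ge(1-(t+1)\pi_j)_+$. The trapezoid rule overestimates the integral of a convex function, and therefore
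\[
    h_j\ge\sum_{s=0}^\infty(1-s\pi_j)_+\ge\frac12+\frac1{2\pi_j}.
\]
Averaging over $\pi$ gives $\Cc(P)\ge(n+1)/2$.
\end{proof}

This proof uses only the law of consecutive pairs. Hence even a stationary strategy with unlimited memory and edge frequencies $Q$ improves on the lifting of Section~\ref{sec:upper} by at most the factor $\gamma$ at any node.

\section{Comparing the Bounds}\label{sec:compare}
In this section we relate $\Cc(P)$ to the other quantities. We then give an MC for which both sides of Eq.~\eqref{eq:old} are far from the optimum.

\subsection{Pairwise Cuts and the Kemeny Constant}
\begin{proof}[Proof of Corollary~\ref{cor:pair}]
We first show that
\begin{equation}\label{eq:CR}
    1+\tfrac18\Rr(P)\le\Cc(P)\le2+\tfrac12\Rr(P).
\end{equation}
By~\eqref{eq:pair}, we have $\sum_j\pi_j\eta_j\ge\frac12\sum_{i\ne j}\pi_i\pi_j(\eta_i+\eta_j)\ge\Rr(P)/8$. For the other direction, let $R_j=\sum_{i\ne j}\pi_i/\lambda_{ij}$. If $j\notin A$, then $\lambda_{ij}\le q(A)$ for all $i\in A$, so $\pi(A)\le R_j\,q(A)$. Hence $g_j(t)\le(1-t/R_j)_+$ and $\eta_j\le R_j/2$. Both parts of~\eqref{eq:CR} now follow from~\eqref{eq:h_eta}.

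Since $\lambda_{ij}\le\pi_i$, we have $\Rr(P)\ge n-1\ge1$, and so $\Cc(P)\le\frac52\Rr(P)$. Theorem~\ref{thm:main} gives the first two inequalities of the corollary. Finally, if $A$ attains $\lambda_{ij}$, then
\[
    \frac{\Phi(P)}{\lambda_{ij}}\le\frac1{\pi(A)\pi(A^c)}=\frac1{\pi(A)}+\frac1{\pi(A^c)}\le\frac1{\pi_i}+\frac1{\pi_j}.
\]
Summing with weights $\pi_i\pi_j$ gives $\Phi(P)\Rr(P)\le2(n-1)$.
\end{proof}

The next proof applies the standard path argument for Poincar\'e inequalities~\cite{DS} to the flow of Lemma~\ref{lem:flow}.

\begin{proof}[Proof of Corollary~\ref{cor:speedup}]
Fix any node $r$. Let $u_i$ be the mean time to reach $r$ from $i$ under $P$, with $u_r=0$, and put $U_r=\sum_i\pi_iu_i$. Both marginals of $Q$ equal $\pi$, so
\[
    \sum_{i,j}Q_{ij}(u_i-u_j)^2=2\sum_i\pi_iu_i\bigl(u_i-(Pu)_i\bigr)=2U_r.
\]
The flow $F\le Q$ decomposes into paths to $r$ with at most $n-1$ edges, and the paths starting at $v$ have total weight $f_v$. Applying the Cauchy--Schwarz inequality along each path gives $\sum_vf_vu_v^2\le2(n-1)U_r$. A second application gives $U_r^2\le D\sum_vf_vu_v^2$. Hence $U_r\le4(n-1)\eta_r$. By~\eqref{eq:shift}, \eqref{eq:h_eta}, and $n\le2\,\Cc(P)$,
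\[
    \K(P)=1+\sum_r\pi_rU_r\le4n\,\Cc(P)\le8\,\Cc(P)^2.
\]
The claim follows from $\Cc(P)\le\liftK(\Pl)$.
\end{proof}

\subsection{Corridor Environment: Corridors Meeting at a Hub}
Join $k\ge2$ corridors with $k$ links each at a common end, and let $P$ be the simple random walk on this tree. Then $n=k^2+1$ and every edge carries flow $1/(2k^2)$.

A set that avoids the hub and meets $s$ corridors has mass at most $s/k$ and cut at least $s/(2k^2)$. Hence $[2\Phi(P)]^{-1}\le k\le\sqrt n$. The commute time between two nodes is $2k^2$ times their distance~\cite{LP}, and the mean distance is of order $k$. Hence $\K(P)$ is of order $n^{3/2}$. On the other hand, $\lambda_{ij}=1/(2k^2)$ for all pairs, so~\eqref{eq:main} and~\eqref{eq:CR} give $(n+1)/2\le\Cc(P)\le n+1$. Thus $\K^\star(P)$ is of order $n$, and each side of Eq.~\eqref{eq:old} misses it by a factor of order at least $\sqrt n$.

The conductance bound alone can be further off. If all entries of $P$ equal $1/n$, then $\Phi(P)=1$ and $\K^\star(P)\ge(n+1)/2$. By Corollary~\ref{cor:pair}, this gap of order $n$ is the largest possible.

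\section{Conclusion}
For a finite irreducible MC with unit travel times, the cuts of the ergodic flow determine the best mean capture time of every node up to an absolute constant, and one lifting of polynomial size achieves all of these times together. We have not optimized the constant $\gamma$, and we give a numerical value for it only for reversible MCs. Further questions include the smallest number of virtual states that suffices, the optimum under a small budget of virtual states, and an analogous characterization for the travel-time metric of~\cite{JDMB}.

\appendices

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
The vector $f$ below is the lexicographically optimal base of~\cite{Megiddo,Fujishige}. We include the short argument for the property that we need.

\begin{proof}
Minimize $\sum_{v\in M}\pi_v^2/f_v$ over positive vectors $f$ with $f(A):=\sum_{v\in A}f_v\le q(A)$ for all $A\subseteq M$. The feasible set is nonempty and bounded, and the objective tends to infinity as any coordinate tends to zero. So a minimizer $f$ exists. Call $A$ \emph{tight} if $f(A)=q(A)$. Since $q$ is submodular, unions and intersections of tight sets are tight.

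Every $v\in M$ lies in a tight set, because otherwise $f_v$ could be increased. Let $A(v)$ be the smallest one. If $i\in A(v)\setminus\{v\}$, then every tight set containing $v$ contains $i$, so moving a small amount from $f_i$ to $f_v$ is feasible. The derivative of the objective in this direction is $(\pi_i/f_i)^2-(\pi_v/f_v)^2$, and thus $\pi_i/f_i\ge\pi_v/f_v$. It follows that each level set $A_t=\{v\in M\mid\pi_v>tf_v\}$ is the union of the sets $A(v)$, $v\in A_t$, and is tight.

For every $A\subseteq M$ and $t\ge0$,
\[
    \pi(A)-t\,q(A)\le\pi(A)-tf(A)\le\sum_{v\in M}(\pi_v-tf_v)_+,
\]
with equality for $A=A_t$. Therefore $g_r(t)=\sum_{v\in M}(\pi_v-tf_v)_+$, and integrating gives $\eta_r=D/2$.

By the max-flow min-cut theorem, the inequalities $f(A)\le q(A)$ provide a flow $F\le Q$ with supplies $f_v$ and sink $r$. Cancel all its cycles and loops. What remains is acyclic and decomposes into paths ending at $r$, so no flow leaves $r$. This proves~\eqref{eq:flow}.

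Let $F_v^+$ and $F_v^-$ be the outflow and inflow at $v\in M$. Then $0<f_v\le F_v^+\le\pi_v$, so the walk along $F$ is well defined and reaches $r$ within $n-1$ steps. With $d(r)=0$, we have $\sum_iF_{vi}d(i)=F_v^+(d(v)-1)$. Jensen's inequality gives $\sum_iF_{vi}d(i)^2\ge F_v^+(d(v)-1)^2$. Summing over $v\in M$, we get
\[
    \sum_{v\in M}F_v^-d(v)^2\ge\sum_{v\in M}F_v^+\bigl(d(v)^2-2d(v)\bigr),
    \qquad\text{hence}\qquad
    \sum_{v\in M}f_vd(v)^2\le2\sum_{v\in M}\pi_vd(v).
\]
By the Cauchy--Schwarz inequality, $\bigl(\sum_v\pi_vd(v)\bigr)^2\le D\sum_vf_vd(v)^2\le2D\sum_v\pi_vd(v)$, which is the last claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}
We use two results from the literature. An \emph{out-arborescence} rooted at $r$ is a tree containing $r$, not necessarily spanning, whose arcs point away from $r$.

\begin{prop}[{Arborescence Packing~\cite{BFJ}, as stated in~\cite[Thm.~3.1]{PS}}]\label{prop:bfj}
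Consider a digraph with nonnegative integer arc capacities and a root $r$. Suppose that at every other vertex the entering capacity is at least the leaving capacity. For every integer $N\ge0$ there are out-arborescences rooted at $r$, with nonnegative integer weights summing to $N$, such that the following holds. The total weight of those containing a given arc is at most its capacity. The total weight of those containing a vertex $j\ne r$ is the minimum of $N$ and the maximum flow value from $r$ to $j$.
\end{prop}

A \emph{directed metric} on a finite set is a nonnegative function $\rho$ on ordered pairs that satisfies the triangle inequality and $\rho(v,v)=0$. Distinct points may have distance zero.

\begin{prop}[{Tour Coverage~\cite[Lem.~9]{ZX}}]\label{prop:zx}
There is an absolute constant $K$ with the following property. Let $\rho$ be a directed metric on a finite set $\Omega$ with root $r$, and let $B\ge\rho(r,v)+\rho(v,r)$ for all $v$. Let $\xi\ge0$ be a circulation on the ordered pairs of distinct points, and let $\theta_v\in[0,1]$ for $v\ne r$. Assume that all data are rational and that:
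\begin{enumerate}[(a)]
    \item $\sum_e\rho(e)\xi_e\le B$;
    \item the flow entering each point is at most one;
    \item the flow entering $A$ is at least $\theta_v$ whenever $v\in A\subseteq\Omega\setminus\{r\}$.
\end{enumerate}
Then there is a nonempty finite list of closed walks from $r$, of average $\rho$-length at most $KB$, such that each $v\ne r$ is visited by at least a fraction $\min\{1,2\theta_v\}$ of the list.
\end{prop}

Proposition~\ref{prop:zx} controls one length function, and its budget must cover the farthest round trip. We need to control the load on every edge. We pass from one to the other by duality, using many copies of the graph to make the round trips negligible.

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $\Ww$ be the finite set of excursions that visit each node of $M$ at most $n$ times. Let $\chi_W(e)$ count the traversals of edge $e$ by $W$. We look for a solution of
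\begin{equation}\label{eq:system}
    w\ge0,\qquad\sum_{W\in\Ww}w_W\chi_W(e)\le Q_e\ \text{ for all edges $e$},\qquad\sum_{W\in\Ww:\ j\in W}w_W\ge\frac{\lambda_{rj}}\alpha\ \text{ for all }j\in M.
\end{equation}
If this polyhedron is nonempty, then it has a vertex, and a vertex has at most $m+n-1$ nonzero coordinates. So it suffices to prove feasibility.

We may assume that $Q$ is rational. Indeed, the ergodic flows with the same support as $Q$ form a relatively open subset of a rational affine space, and so do the symmetric ones when $Q$ is symmetric. The numbers $\lambda_{rj}$ are continuous in $Q$, and all solutions of~\eqref{eq:system} lie in $[0,1]^{\Ww}$. Feasibility therefore passes to limits.

\emph{Reversible MCs.} Choose an integer $N\ge1$ such that $NQ$ is integral, and apply Proposition~\ref{prop:bfj} with capacities $NQ_e$. Since $\lambda_{rj}\le1$, the arborescences containing $j$ have total weight $N\lambda_{rj}$. Traverse each arborescence depth first, using each of its arcs once in each direction. Split this walk into excursions at its visits to $r$, and give them the weight of the arborescence divided by $2N$. These excursions lie in $\Ww$. Their load on an edge $(i,j)$ is at most $(Q_{ij}+Q_{ji})/2=Q_{ij}$, and they give each $j\in M$ coverage $\lambda_{rj}/2$. So~\eqref{eq:system} is feasible with $\alpha=2$.

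\emph{General MCs.} Put $\alpha=K/2$ and suppose that~\eqref{eq:system} is infeasible. By Farkas' lemma there are rational edge costs $c_e\ge0$ and prizes $p_j\ge0$, $j\in M$, such that
\begin{equation}\label{eq:farkas}
    p(W)\le c(W)\ \text{ for all }W\in\Ww,\qquad\sum_{j\in M}p_j\lambda_{rj}>\frac K2\sum_ec_eQ_e.
\end{equation}
Here $c(W)$ counts edges with multiplicity, and $p(W)$ counts each visited node once.

The inequality $p(W)\le c(W)$ extends to every excursion $W$. To see this, cut $W$ at the first visit to each of its nodes in $M$. This gives at most $n$ pieces. Erase the cycles from each piece, so that it becomes a simple path with the same ends. The new closed walk visits the same nodes, costs no more, and enters each node at most $n$ times. It splits at $r$ into members of $\Ww$, and we add up their inequalities.

Now take $N\ge2$ disjoint copies of the graph, each with costs $c$ and prizes $p$. Join the copies $r_1,\dots,r_N$ of the root by a directed cycle of cost zero. Let $\rho$ be the shortest-path metric of this strongly connected digraph, and take $r_1$ as its root. Let $\xi$ equal $Q_e/2$ on each copy of an edge $e$, equal $1/2$ on the arcs of the cycle, and vanish elsewhere. Let $\theta$ equal $\lambda_{rj}/2$ on each copy of $j\in M$ and vanish on $r_2,\dots,r_N$. Finally, set
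\[
    B=\frac N2\sum_ec_eQ_e+\Delta,
\]
where $\Delta$ is the largest round-trip distance from $r$ in the original graph. Note that $\Delta$ does not depend on $N$.

We check the hypotheses of Proposition~\ref{prop:zx}. The flow $\xi$ is a circulation, every round-trip distance from $r_1$ is at most $\Delta\le B$, and (a) holds because $\rho$ is at most the cost on each arc. The flow entering a copy of a node $v$ is at most $\pi_v/2+1/2\le1$, which gives (b). For (c), let $A$ avoid $r_1$ and contain a copy of $j\in M$. If $A$ contains some $r_s$, then the cycle enters $A$ with flow $1/2\ge\lambda_{rj}/2$. Otherwise $A$ separates this copy of $j$ from the root of the same copy, and the flow entering $A$ within that copy is at least $\lambda_{rj}/2$.

We obtain a list of closed walks of average length at most $KB$, in which every copy of $j$ is visited by at least a fraction $\lambda_{rj}$ of the walks. Expand each step into a shortest path, which preserves lengths and loses no visits. A walk can move between copies only along the cycle, so it consists of arcs of the cycle and excursions inside single copies. Its length is therefore at least the total prize of the distinct points that it visits. Averaging over the list gives
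\[
    N\sum_{j\in M}p_j\lambda_{rj}\le KB=\frac{KN}2\sum_ec_eQ_e+K\Delta.
\]
Dividing by $N$ and letting $N\to\infty$ contradicts~\eqref{eq:farkas}.
\end{proof}

\end{document}
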